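\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Cliffs and Plateaus of Sample-Optimal Queries\\ for Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $k$ binary labels are to be learned from a nonadaptive list of arbitrary Boolean queries, of which a random subset is answered, possibly with errors. We determine what a design that is sample-optimal for one accuracy can do when the number of answers differs from the planned one. If it attains Shannon's bound at an accuracy strictly between $1/2$ and $1$, then multiplying the number of answers by any constant adds only $o(k)$ bits of information, and the accuracy does not improve. In coding terms, source--channel separation is necessary for optimal transmission of a binary source over an erasure channel. If the queries are i.i.d., then any fixed fraction less than one of the planned answers is no better than guessing, so the whole accuracy curve is a single step. We also find the price of avoiding this cliff. For i.i.d.\ designs that achieve exact recovery, accuracy $(1+\alpha)/2$ from a fixed fraction of the answers costs a relative overhead of $\Theta(\alpha^4)$, and this is attained with query difficulty $O(\log k)$.
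\end{abstract}

\section{Introduction}

In query-based data acquisition, a designer posts yes/no questions about $k$ unknown labels and has no control over which of them are answered. Chung, Lee, Kim and Hero~\cite{chung} studied this problem for i.i.d.\ parity queries. They found, up to constant factors, the number of answers needed for exact and almost exact recovery as a function of the \emph{query difficulty}, the average number of labels in a query. They proposed two further directions: partial recovery, and answers whose reliability depends on the query.

For a single target accuracy and unrestricted queries, the sample complexity is given by Shannon's theorem~\cite{shannon}. One compresses the labels and asks for random parities of the compressed string. This design fails completely when too few answers arrive (a \emph{cliff}), and it makes no use of extra answers (a \emph{plateau}). Since the number of answers is exactly what the designer does not know, we ask: can some other choice of queries be sample-optimal without these two defects? We show that it cannot, for arbitrary Boolean queries with arbitrary query-dependent error probabilities.

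\subsection{Main Contributions}

Write the expected fraction of correctly estimated labels as $(1+a)/2$, and call $a$ the \emph{advantage}.

First, the plateau is unavoidable (Theorem~\ref{thm:plateau}). A design that is optimal at an advantage $a\in(0,1)$ gains nothing from any constant multiple of the planned number of answers. The only assumption is that the planned response rate is bounded away from one. For a list of $O(k)$ queries with reliabilities bounded below, the vector of true answers must itself be an optimal lossy compression of the labels.

Second, we prove a bound on the advantage below the planned number of answers, valid for every design and every $k$ (Theorem~\ref{thm:cliff}). Together, the two theorems show that if $n$ i.i.d.\ queries are optimal for advantage $a$, then
\begin{equation}\label{eq:step}
\text{the advantage from $tn$ answers}\ \longrightarrow\
\begin{cases}0,&t<1,\\ a,&t\ge 1.\end{cases}
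\end{equation}

Third, the bound has the right dependence on the overhead (Theorem~\ref{thm:ach}). For i.i.d.\ designs that achieve exact recovery, an early advantage $\alpha$ costs a relative overhead $\Theta(\alpha^4)$. For noiseless parity queries it costs $\Theta(\alpha^2)$.

\subsection{Related Works}

\subsubsection{Graceful Degradation}
Cliffs and plateaus are classical concerns in joint source--channel coding. For Gaussian sources, hybrid codes are optimal on one channel and still improve on better ones~\cite{mittal,rfz}. For binary sources and erasures, the best general converse that we know descends from~\cite{rfz}; see~\cite{khezeli,kop} and~\cite[Prop.~1]{rp}. If capacities $C_1\le C_2$ per label give advantages $a_1,a_2$, it states that
\[
\frac{\psi(za_1)}{C_1}+\frac{\psi(a_2)-\psi(za_2)}{C_2}\le 1\qquad\text{for all }z\in[0,1],
\]
with $\psi$ defined in~\eqref{eq:psi}. This rules out optimality at two points. However, it permits a strict improvement above an optimal point, and it permits advantage $\sqrt t$ at a fraction $t$ of the exact recovery threshold.

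Roozbehani and Polyanskiy~\cite{rp} formulated the corresponding two-point problem and proved stronger converses for systematic codes. They also showed that majority queries can outperform systematic linear codes. Our results solve their problem at Shannon-optimal points, for better erasure channels at every code rate and for worse ones as the rate tends to zero. The idea of mixing majorities with parities, used in Theorem~\ref{thm:ach}, is theirs.

\subsubsection{Rateless Codes and All-or-Nothing Transitions}
Sanghavi~\cite{sanghavi} showed that capacity-achieving LT codes have a cliff under iterative decoding. Limits on early recovery under optimal decoding were obtained in~\cite{beg} for symmetric linear ensembles. Niles-Weed and Zadik~\cite{nz} proved that recovery at the entropy bound forces a cliff in noiseless models, provided that the probability that two signals give the same answer is an increasing function of their overlap alone. We need no linearity or symmetry.

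\subsubsection{Proof Techniques}
Differentiating entropy with respect to the response rate comes from area theorems~\cite{mmu}, and revealing random labels to control correlations comes from~\cite{montanari}. For Gaussian observations, mutual information is jointly concave in the signal-to-noise ratios~\cite{payaro}, which would give a cliff directly. That concavity fails for non-Gaussian channels~\cite{kireeva}. We replace it with a covariance inequality that loses a constant factor, and we show that the loss can be tolerated.

\subsection{Paper Organization}
Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proof}, with two lemmas deferred to the appendices. Section~\ref{sec:con} lists what remains open.

\subsection{Notations}
Labels and answers take values in $\{-1,1\}$. Logarithms are natural, $z_+=\max\{z,0\}$, and $\|\cdot\|$ is the Frobenius norm. Subscripts $t,\sigma,\lambda$ on real-valued functions denote partial derivatives. Let
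\begin{equation}\label{eq:psi}
\psi(z)=\frac{1+z}{2}\log(1+z)+\frac{1-z}{2}\log(1-z)=\sum_{r\ge1}\frac{z^{2r}}{2r(2r-1)}.
\end{equation}
A sign with mean $z$ has entropy $\log2-\psi(z)$. The series gives $z^2/2\le\psi(z)\le z^2\log 2$ and $\psi''\ge1$. If $\E\Delta=0$ and $|m+\Delta|\le1$, then
\begin{equation}\label{eq:breg}
\frac{\E\Delta^2}{2}\le \E\psi(m+\Delta)-\psi(m)\le\frac{\E\Delta^2}{1-m^2}.
\end{equation}
The upper bound holds because relative entropy is at most the $\chi^2$-divergence.

\section{Model: Boolean Queries with Random Responses}\label{sec:model}

Let $\bx$ be uniform on $\{-1,1\}^k$. A \emph{design} is a list of queries $c_j:\{-1,1\}^k\to\{-1,1\}$ with reliabilities $\theta_j\in[0,1]$, for $j=1,\dots,N$. The reliability may depend on the query in any way, for example through its difficulty. The design may be random. It is independent of $\bx$ and known to the decoder, and all entropies are conditional on it.

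The answer $y_j$ equals $c_j(\bx)$ with probability $(1+\theta_j)/2$, independently over $j$. At \emph{response rate} $u$, each answer is received independently with probability $u$. Let $Y(u)$ consist of the design, the set of answered queries and their answers. We couple the rates so that this set grows with $u$. Define
\[
a(u)=\frac1k\sum_i\E\big|\E[x_i|Y(u)]\big|,\qquad
s(u)=\frac1k\sum_i\E\big(\E[x_i|Y(u)]\big)^2 .
\]
The largest expected fraction of correct labels is $(1+a(u))/2$, and $a(u)^2\le s(u)$.

Put $I(u)=I(\bx;Y(u))/k$ and $C(u)=\frac uk\sum_j\E\psi(\theta_j)$. Shannon's converse reads
\begin{equation}\label{eq:shannon}
\psi(a(u))\le I(u)\le C(u).
\end{equation}
The \emph{overhead} of a design at a planned rate $p\in(0,1]$ is
\[
\epsilon=C(p)-\psi(a(p))\ge0 .
\]
A sequence of designs and planned rates, indexed by $k$, is \emph{sample-optimal} if $\epsilon\to0$.

In an \emph{i.i.d.\ design}, as in~\cite{chung}, the decoder receives answers to a given number of pairs $(c,\theta)$ drawn independently from one distribution, which may depend on $k$. This corresponds to a long list with $p\to0$; see Section~\ref{sec:cor}. \emph{Exact recovery} means that $\bx$ is found with probability tending to one.

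\section{Main Results}\label{sec:main}

\subsection{More Answers Than Planned}

\begin{theorem}\label{thm:plateau}
{\it Consider a sample-optimal sequence of designs with $\limsup p<1$ and $a(p)\to a\in(0,1)$. For every fixed $T\ge1$ and $u=\min\{Tp,1\}$,
\[
I(u)\to\psi(a)\qquad\text{and}\qquad a(u)\to a .
\]
If moreover $N=O(k)$ and all $\theta_j\ge\theta_0$ for a constant $\theta_0>0$, then
\begin{equation}\label{eq:sep}
H\big(c_1(\bx),\dots,c_N(\bx)\big)=k\psi(a)+o(k).
\end{equation}}
\end{theorem}

By~\eqref{eq:sep}, the true answers to the entire list carry just enough information for advantage $a$. The design is thus an optimal quantizer followed by an encoding of its output. Even complete and error-free responses would not improve its accuracy.

\begin{remark}
The hypothesis on $p$ cannot be dropped from~\eqref{eq:sep}: take $N=k$, $c_j=x_j$, $\theta_j=a$ and $p=1$.

The accuracy measure also matters. Suppose that we count labels known with certainty instead. In the spirit of the binning scheme of~\cite{ppr}, split the labels into two halves, and ask noiselessly for the parity of a random subset of the first half together with one random label of the second. Each repeated label of the second half gives a random equation on the first. Once there are $k/2+\log k$ repeats among $n$ answers, $n-o(k)$ labels are determined with high probability, which is optimal. Further answers still uncover a constant fraction of new labels.
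\end{remark}

\subsection{Fewer Answers Than Planned}

\begin{theorem}\label{thm:cliff}
{\it There is an absolute constant $K$ such that, for every $k$, every design with overhead $\epsilon$ at rate $p$, and every $t\in[0,1)$,
\[
a(tp)^2\le s(tp)\le \frac{K\,(p+\sqrt\epsilon)}{(1-t)^5}.
\]}
\end{theorem}

The term $p$ is needed, since a capacity-achieving systematic code with noiseless answers has $s(tp)\ge tp$. For i.i.d.\ designs this term disappears.

\begin{corollary}\label{cor:step}
{\it Let $a\in(0,1]$. Suppose that a sequence of i.i.d.\ designs attains advantage $a-o(1)$ from $n$ answers, where $n\,\E\psi(\theta)=k\psi(a)+o(k)$. Then~\eqref{eq:step} holds for every fixed $t>0$.}
\end{corollary}

We next show that the power of $\epsilon$ is optimal. A \emph{random literal} is $\xi x_i$, where the index $i$ and the sign $\xi$ are uniform and independent.

\begin{theorem}\label{thm:ach}
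{\it Fix a reliability $\theta\in(0,1]$, a number $\eta\in(0,1/3]$ and an odd integer $b\le1/\eta$. Let $d$ be the least odd integer above $32\log k$. Let each query be the majority of $b$ independent random literals with probability $\eta$, and otherwise the product of $d$ independent random literals. Then
\[
n=\left\lceil(1+4\eta^2)\,\frac{k\log2}{\psi(\theta)}\right\rceil
\]
answers suffice for exact recovery. For each fixed $t\in(0,1)$, the advantage from $\lfloor tn\rfloor$ answers is at least $t\theta\eta\sqrt b/4-o(1)$.}
\end{theorem}

The query difficulty here is $O(\log k)$, the same order that parity queries need for exact recovery from $O(k)$ answers~\cite{chung}.

\begin{corollary}\label{cor:price}
{\it Fix $\theta\in(0,1]$ and $t\in(0,1)$. Let $\kappa^*(\alpha)$ be the infimum of those $\kappa\ge0$ for which some sequence of i.i.d.\ designs with reliability $\theta$ achieves both exact recovery from $n=\lceil(1+\kappa)k\log2/\psi(\theta)\rceil$ answers and advantage $\alpha-o(1)$ from $\lfloor tn\rfloor$ answers. Then
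\[
\kappa^*(\alpha)=\Theta(\alpha^4)\qquad\text{as }\alpha\to0 .
\]
If $\theta=1$ and only parity queries are allowed, the infimum is $\Theta(\alpha^2)$.}
\end{corollary}

\section{Proof of Main Results}\label{sec:proof}

\subsection{The Effect of One More Answer}

Throughout, $u=tp$. We give the decoder side information $Z$, generated from $\bx$ with fresh randomness, and write $\cF$ for the data $(Y(u),Z)$. Covariances are taken under the posterior given $\cF$. Let $J$ be the set of unanswered queries. Let $\mu_j$ be the posterior mean of $c_j(\bx)$ when $y_j$ is deleted from $\cF$. It does not depend on whether $j\in J$.

For $j\in J$, the missing answer equals $\pm1$ with conditional probability $(1\pm\theta_j\mu_j)/2$. By Bayes' rule, receiving it would change the posterior mean of a function $f(\bx)$ by
\begin{equation}\label{eq:update}
\Delta=\pm\frac{\theta_j\cov(c_j,f)}{1\pm\theta_j\mu_j}.
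\end{equation}
This change has mean zero and variance $\theta_j^2\cov(c_j,f)^2/(1-\theta_j^2\mu_j^2)$, where $0/0=0$. For $f=x_i$ we write
\[
W_{ij}=\theta_j^2\cov(c_j,x_i)^2,\qquad V_{ij}=\frac{W_{ij}}{1-\theta_j^2\mu_j^2}\ge W_{ij}.
\]

The expectation of a bounded function $X$ of the data is a polynomial in $t$. Differentiating the product measure of the response pattern gives, for $u<1$,
\begin{equation}\label{eq:russo}
\partial_t\,\E X=\frac{p}{1-u}\,\E\sum_{j\in J}\big(\text{change in $X$ on receiving $y_j$}\big).
\end{equation}
In particular,
\begin{equation}\label{eq:area}
\partial_t\,\frac{I(\bx;\cF)}{k}=\frac pk\sum_j\E\big[\psi(\theta_j)-\psi(\theta_j\mu_j)\big].
\end{equation}
Each $\mu_j$ is a martingale in $t$. Hence $I(\bx;\cF)$ is concave in $t$, and the \emph{predictability}
\[
q=\frac pk\sum_j\E\,\theta_j^2\mu_j^2\ \le\ 2C(p)
\]
is nondecreasing in $t$. The next lemma says that missing answers can be correlated with the labels only if predictability grows, apart from a diagonal term.

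\begin{lemma}\label{lem:cov}
{\it Let $u<1$, let $g_1,\dots,g_k\in[0,1]$ be functions of $\cF$, and let $\Gamma$ be the posterior covariance matrix of $(\sqrt{g_i}\,x_i)_i$. Then
\[
\frac{p}{(1-u)k}\,\E\sum_{j\in J}\sum_i g_iW_{ij}
\le\frac{p}{1-u}\cdot\frac{\E\tr\Gamma}{k}+\sqrt{q_t\cdot\frac{\E\|\Gamma\|^2}{k}} .
\]}
\end{lemma}
\begin{IEEEproof}
Appendix~\ref{app:cov}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:plateau}: The Plateau}

Optimality forces almost all posterior means to be close to $\pm a$ at rate $p$, and to lie essentially in $[-a,a]$ before that. An unpredictable binary answer that moves such a mean pushes it outward with constant probability. We deduce that, once a few labels are revealed, the last answers before rate $p$ carry almost no information. By concavity, neither do later ones.

Let $Z$ reveal the labels in a random set $S$ that contains each index independently with probability $\sigma$. Let $m_i=m_i(t,\sigma)$ be the posterior mean of $x_i$ given $Y(tp)$ and the labels in $S\setminus\{i\}$. It is a martingale in each parameter and is independent of the event $i\in S$. Write $\langle X_i\rangle=\frac1k\sum_i\E X_i$, and set
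\[
G(t,\sigma)=\langle\psi(m_i)\rangle,\qquad H(t,\sigma)=\frac{H(\bx|\cF)}{k},\qquad e_i=(a^2-m_i^2)_+ .
\]
The chain rule and the analogue of~\eqref{eq:russo} for $\sigma$ give
\begin{equation}\label{eq:Hsigma}
-H_\sigma=\log2-G .
\end{equation}
Fix $\eta\in(0,1/4)$. We take $k$ large enough that $C(p)\le1$, and $o(1)$ refers to $k\to\infty$.

\begin{lemma}\label{lem:near}
{\it Uniformly for $t\in[0,1]$ and $\sigma\in[\eta,1-\eta]$,
\begin{align}
\langle(m_i^2-a^2)_+\rangle&=o(1),\label{eq:out}\\
\langle e_i\rangle&\le 2(1-t)/\eta+o(1),\label{eq:in}\\
\int_\eta^{1-\eta}\frac1k\sum_{i\ne l}\E\cov(x_i,x_l)^2\,d\sigma&\le2(1-t)/\eta+o(1).\label{eq:off}
\end{align}}
\end{lemma}
\begin{IEEEproof}
Appendix~\ref{app:near}.
\end{IEEEproof}

Put $T'=\min\{T,1/p\}$. We will prove that
\begin{equation}\label{eq:goal}
\limsup_k\,\big[I(T'p)-I(p)\big]\le T\eta .
\end{equation}
Pass to a subsequence that attains this upper limit. The functions $t\mapsto\int_\eta^{1-\eta}q\,d\sigma$ are nondecreasing and bounded by $2$. By Helly's selection theorem, along a further subsequence they converge pointwise on $[0,1]$ to a nondecreasing function $\bar q$.

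For $h\in(0,1/2)$ and an array $X_{ij}$, define
\[
[X]=\int_\eta^{1-\eta}\!\!\int_{1-h}^{1-h^2}\frac{p}{(1-u)k}\,\E\sum_{i\notin S}\sum_{j\in J}X_{ij}\,dt\,d\sigma .
\]
Call a nonnegative quantity \emph{negligible} if its upper limit as $k\to\infty$ is $o(h)$ as $h\to0$.

\emph{Step 1: $[eW]$ is negligible.}
Apply Lemma~\ref{lem:cov} with $g_i=e_i\one(i\notin S)$. Then $\tr\Gamma\le\sum_ie_i$ and $\|\Gamma\|^2\le\sum_ie_i+\sum_{i\ne l}\cov(x_i,x_l)^2$. Integrate, and use the Cauchy--Schwarz inequality together with \eqref{eq:in} and~\eqref{eq:off}. This gives
\[
\limsup_k\,[eW]\le\frac{2h^2}{\eta}\limsup_k\frac{p}{1-p}+\frac{2h}{\sqrt\eta}\sqrt{\bar q(1-h^2)-\bar q(1-h)} .
\]
Both $\bar q(1-h^2)$ and $\bar q(1-h)$ tend to the left limit of $\bar q$ at $1$, so the right side is $o(h)$.

\emph{Step 2: for weights $g_i\in[0,1]$, if $[gW]$ is negligible then so is $[gV]$.}
Fix $\zeta\in(0,1/2)$, and call $j$ \emph{predictable} if $1-\theta_j^2\mu_j^2<\zeta$. In that case $\theta_j^2>1/2$, and the entropy $H_j=\log2-\psi(\theta_j\mu_j)$ of the missing answer is less than
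\[
\zeta'=\log2-\psi\big(\sqrt{1-\zeta}\big).
\]
Let $j\in J$ and $i\notin S$. Revealing $x_i$ lowers $H_j$, in conditional expectation, by the posterior mutual information between $x_i$ and $y_j$. This is at least $V_{ij}/2$ by \eqref{eq:breg} and~\eqref{eq:update}. The function $\min\{\cdot,\zeta'\}$ is concave and nondecreasing. Hence the expected decrease of $\min\{H_j,\zeta'\}$ is always nonnegative, and it is at least $V_{ij}/2$ when $j$ is predictable.

Differentiate $\E[\min\{H_j,\zeta'\}\one(j\in J,\ \theta_j^2>1/2)]$ in $\sigma$ and integrate over $[0,1]$. We obtain
\[
\int_0^1\E\sum_{i\notin S}V_{ij}\,\one(j\in J,\ j\text{ predictable})\,d\sigma\le2\zeta'(1-u)\Pr(\theta_j^2>1/2).
\]
Since $\frac pk\sum_j\Pr(\theta_j^2>1/2)\le4C(p)\le4$, it follows that
\[
[gV]\le[gW]/\zeta+8\zeta'h .
\]
The claim follows because $\zeta'\to0$ as $\zeta\to0$. In particular, $[eV]$ is negligible.

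\emph{Step 3: $[V]$ is negligible.}
Let $\varphi(m)=(a^2-m^2)^2$. Expansion gives
\[
\varphi(m+\Delta)-\varphi(m)-\varphi'(m)\Delta=\Delta^2(2m+\Delta)^2-2(a^2-m^2)\Delta^2 .
\]
Take $m=m_i$ with $i\notin S$, and let $\Delta$ be the change~\eqref{eq:update} caused by $j\in J$. One of the two answers has $m_i\Delta\ge0$, and hence $(2m_i+\Delta)^2\ge4m_i^2$. Its probability times $\Delta^2$ equals $W_{ij}/(2(1\pm\theta_j\mu_j))\ge W_{ij}/4$. So the expected change of $\varphi(m_i)$ is at least
\[
m_i^2W_{ij}-2e_iV_{ij}\ \ge\ a^2W_{ij}-3e_iV_{ij}.
\]
Apply~\eqref{eq:russo} to $\frac1k\sum_{i\notin S}\varphi(m_i)$. Since $0\le\varphi(m_i)\le e_i+(m_i^2-a^2)_+$, Lemma~\ref{lem:near} gives
\[
a^2[W]-3[eV]\le\int_\eta^{1-\eta}\big\langle\varphi(m_i(1-h^2,\sigma))\big\rangle\,d\sigma\le\frac{2h^2}{\eta}+o(1).
\]
Thus $[W]$ is negligible. By Step 2, so is $[V]$.

\emph{Step 4: from variance to entropy.}
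Write $m_i'=m_i(1-h,\sigma)$ and $m_i''=m_i(1-h^2,\sigma)$. By~\eqref{eq:russo} and the martingale property,
\[
[V]=\int_\eta^{1-\eta}(1-\sigma)\big\langle(m_i''-m_i')^2\big\rangle\,d\sigma .
\]
Put $a'=(1+a)/2<1$. By~\eqref{eq:out}, $\langle\one(|m_i'|>a')\rangle=o(1)$. We use $\psi\le\log2$ on this event and the upper bound in~\eqref{eq:breg} on its complement:
\begin{equation}\label{eq:dG}
\int_\eta^{1-\eta}\big[G(1-h^2,\sigma)-G(1-h,\sigma)\big]d\sigma\le\frac{[V]}{\eta(1-a'^2)}+o(1).
\end{equation}
Let $D(\sigma)=H(1-h,\sigma)-H(1-h^2,\sigma)$. By~\eqref{eq:Hsigma}, the left side of~\eqref{eq:dG} equals $D(\eta)-D(1-\eta)$. This difference is therefore negligible.

\emph{Step 5: concavity.}
The function $H$ is nonnegative, nonincreasing and convex in $t$, and $H(0,1-\eta)\le\eta$. Hence
\[
\frac{D(1-\eta)}{h-h^2}\le\frac{\eta}{1-h},\qquad
H(1,\eta)-H(T',\eta)\le(T-1)\frac{D(\eta)}{h-h^2}.
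\]
Letting $k\to\infty$ and then $h\to0$ gives $\limsup_k[H(1,\eta)-H(T',\eta)]\le(T-1)\eta$. Finally,
\[
I(T'p)-I(p)=H(1,0)-H(T',0)\le H(1,\eta)+\eta-H(T',\eta),
\]
which proves~\eqref{eq:goal}. Since $\eta$ is arbitrary, $I(T'p)\to\psi(a)$. Then $a(T'p)\to a$, by~\eqref{eq:shannon} and the monotonicity of the advantage.

It remains to prove~\eqref{eq:sep}. Since $C(p)\to\psi(a)>0$ and $N=O(k)$, we have $N=\Theta(k)$ and $p$ is bounded away from $0$. Take $u=(1+p)/2$ and no side information. By concavity and the first part, $I'(u)\le(I(u)-I(p))/(u-p)\to0$. By \eqref{eq:area} and~\eqref{eq:psi},
\[
I'(u)\ge\frac{\theta_0^2}{2k}\sum_j\E(1-\mu_j^2).
\]
Thus the average posterior variance of the $c_j(\bx)$ tends to zero, and $\sum_jH(c_j(\bx)|Y(u))=o(N)$. The entropy in~\eqref{eq:sep} therefore equals $kI(u)+o(N)=k\psi(a)+o(k)$.

\subsection{Proof of Theorem~\ref{thm:cliff}: The Cliff}

We show that an early advantage would make the predictability blow up before $t=1$.

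Let $Z=\lambda\bx+B(\lambda)$, where $B$ is an independent standard Brownian motion in $\mathbb R^k$. Put $s(t,\lambda)=\frac1k\sum_i\E(\E[x_i|\cF])^2$. We use two standard identities, the I--MMSE formula~\cite{gsv} and a consequence of the filtering equation~\cite{ls}:
\[
\partial_\lambda I(\bx;\cF)=\frac k2(1-s),\qquad
\partial_\lambda\,\E\big(\E[f(\bx)|\cF]\big)^2=\sum_i\E\cov(f,x_i)^2 .
\]
They hold for any prior, so they apply conditionally on $Y(u)$, with or without $y_j$.

Take $g_i=1$ in Lemma~\ref{lem:cov}. By the second identity, its left side is $q_\lambda$, and $\E\|\Gamma\|^2/k=s_\lambda$. Hence, for $t<1$,
\begin{equation}\label{eq:key}
q_\lambda\le\frac{p}{1-t}+\sqrt{q_t\,s_\lambda}.
\end{equation}
Define $F(t,\lambda)=tC(p)+\lambda/2-I(\bx;\cF)/k$. By~\eqref{eq:area}, $F$ is convex in $t$, and
\begin{equation}\label{eq:F}
F_\lambda=\frac s2,\qquad \frac q2\le F_t\le q\log2,\qquad F\ge0,\qquad F(1,0)\le\epsilon .
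\end{equation}
At $t=0$ the posterior is a product measure. There $s_\lambda\le1$, so $F(0,\lambda)\le\lambda^2/4$.

Let $t_0<1$ be the point at which we want the bound, and set
\[
\gamma=1-t_0,\qquad\tau=1-\gamma/2,\qquad\ell=p+\sqrt\epsilon .
\]
For $t\le\tau$, convexity and~\eqref{eq:F} give $q(t,0)\le2F_t(\tau,0)\le4\epsilon/\gamma$.

We now average over the strength of the side information. Let $\Lambda\ge0$ have tail $P(\lambda)=(1+\lambda/\ell)^{-9/4}$ and density $w=-P'$. Direct computation gives
\[
\E\Lambda=\tfrac45\ell,\qquad\E\Lambda^2=\tfrac{32}5\ell^2,\qquad(P^2/w)'=-\tfrac59P,
\]
and $P^2/w$ vanishes at infinity. Let $Q(t)=\E q(t,\Lambda)$ and $\Phi(t)=\E F(t,\Lambda)$. Both are polynomials in $t$. Integration by parts gives
\[
\int_0^\infty\frac{P^2}{w}s_\lambda\,d\lambda\le\frac59\int_0^\infty Ps\,d\lambda=\frac{10}9\int_0^\infty PF_\lambda\,d\lambda\le\frac{10}9\Phi .
\]
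We have $Q=q(t,0)+\int_0^\infty Pq_\lambda\,d\lambda$ and $Q'=\int_0^\infty wq_t\,d\lambda$. Put $\beta=4\ell^2/\gamma$, which is at least $4\epsilon/\gamma+(2p/\gamma)\E\Lambda$. Then \eqref{eq:key}, the Cauchy--Schwarz inequality and~\eqref{eq:F} yield, on $[0,\tau]$,
\begin{equation}\label{eq:ode}
Q\le\beta+\sqrt{\tfrac{10}9\Phi Q'},\qquad\Phi'\le0.7\,Q .
\end{equation}

Suppose that $Q(t)\ge100\beta$ for some $t<\tau$. Since $Q$ is nondecreasing, this remains true on $[t,\tau]$. On that interval,~\eqref{eq:ode} gives $\Phi Q'\ge0.9\,(0.99)^2Q^2\ge0.88\,Q^2$, so
\[
\Big(\frac\Phi Q\Big)'=\frac{\Phi'}{Q}-\frac{\Phi Q'}{Q^2}\le-0.18 .
\]
As $\Phi/Q$ cannot become negative, $\Phi(t)/Q(t)\ge0.18\,(\tau-t)$. Whether or not $Q(t)\ge100\beta$, we conclude that
\[
\Phi'(t)\le70\beta+\frac{4\Phi(t)}{\tau-t}\qquad(0\le t<\tau).
\]
Hence $((\tau-t)^4\Phi)'\le70\beta$. Since $\Phi(0)\le\E\Lambda^2/4=\frac85\ell^2$,
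\[
\Phi(t_0)\le(2/\gamma)^4\big(\tfrac85\ell^2+70\beta\big)\le4600\,\ell^2\gamma^{-5}.
\]
On the other hand, $s$ is nondecreasing in $\lambda$, so $F(t_0,\lambda)\ge\lambda s(t_0,0)/2$ and $\Phi(t_0)\ge\frac25\ell\,s(t_0,0)$. This proves the theorem with $K=11500$.

\subsection{Proof of Theorem~\ref{thm:ach}: A Design with Early Accuracy}

The bounds on $\psi$ give $k\le n\theta^2\le2.1\,k$ for large $k$. We decode by maximizing the likelihood
\[
L(\bx')=\prod_{j=1}^n\big(1+\theta y_jc_j(\bx')\big).
\]
Fix $\bx$, let $\bx'$ be at Hamming distance $v$ from it, and put $r=1-2v/k$. The values of the literals at $\bx$ and $\bx'$ form independent pairs of uniform signs with correlation $r$. Therefore
\[
\rho(r):=\E[c(\bx)c(\bx')]=\eta M(r)+(1-\eta)r^d ,
\]
where $M(r)$ is the correlation between the two majorities. Majority has mean zero, so its Fourier expansion gives $|M(r)|\le|r|$.

{\bf Case 1: $1\le v\le k/100$.} Here $1-\rho\ge\frac12(1-e^{-2vd/k})\ge\frac14\min\{vd/k,1\}$. Thus
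\[
\Pr\big(L(\bx')\ge L(\bx)\big)\le\E\sqrt{\frac{L(\bx')}{L(\bx)}}
=\Big(1-\frac{1-\rho}{2}\big(1-\sqrt{1-\theta^2}\big)\Big)^n\le e^{-\min\{vd,k\}/16}.
\]
The vectors with $vd\le k$ contribute at most $\sum_{v\ge1}k^vk^{-2v}=o(1)$ to the union bound. The binary entropy of $1/100$ is less than $0.06$, so the others contribute at most $e^{0.06k-k/16}=o(1)$.

{\bf Case 2: $v>k/100$.} Since $d$ is odd, $\rho\le\eta|r|+0.98^d$. Also $\E L(\bx')=(1+\theta^2\rho)^n$. For uniform $\bx'$, the overlap $r$ is an average of $k$ independent signs, so $\E e^{z|r|}\le2e^{z^2/(2k)}$. Hence
\[
\sum_{\bx':\,v>k/100}\E L(\bx')\le\exp\big(k\log2+2.3\,\eta^2k+o(k)\big).
\]
By the law of large numbers, $\frac1k\log L(\bx)\to(1+4\eta^2)\log2$ in probability. As $4\log2>2.3$, Markov's inequality shows that with high probability no such $\bx'$ has $L(\bx')\ge L(\bx)$. The two cases prove exact recovery.

Now consider $\lfloor tn\rfloor$ answers. Since $n\ge k$ and $t\eta b\le1$, some majority query among them involves a given label $x_i$ with probability at least $1-e^{-t\eta b}-o(1)\ge t\eta b/2-o(1)$. Take the first such query, its answer $y$, and its first literal $\xi x_i$ on this label, and guess $\xi y$. If there is no such query, guess at random. Given their indices, the literals are independent uniform signs, so
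\[
\E[\xi x_iy]=\theta\binom{b-1}{(b-1)/2}2^{-(b-1)}\ge\frac{\theta}{2\sqrt b}.
\]
The product of the two bounds is the stated advantage.

\subsection{Proof of Corollaries~\ref{cor:step} and~\ref{cor:price}}\label{sec:cor}

In both corollaries $n\to\infty$. Draw a list of $N=n^2$ independent queries and put $p=(n+n^{2/3})/N\to0$. Given their number, the answered queries are i.i.d. At rate $tp$, this number exceeds $tn$ with probability tending to one. So the advantage from $\lfloor tn\rfloor$ answers is at most $a(tp)+o(1)$.

In Corollary~\ref{cor:step}, $C(p)\to\psi(a)$ and $a(p)\ge a-o(1)$. Hence $a(p)\to a$ and $\epsilon\to0$. Apply Theorem~\ref{thm:cliff} for $t<1$, and Theorem~\ref{thm:plateau} for $t\ge1$ and $a<1$. The case $t\ge1$, $a=1$ is immediate.

In Corollary~\ref{cor:price}, $a(p)\to1$, so $\epsilon\to\kappa\log2$. Theorem~\ref{thm:cliff} gives $\alpha^2\le K(1-t)^{-5}\sqrt\kappa$. Conversely, take $b$ in Theorem~\ref{thm:ach} to be the largest odd integer not exceeding $1/\eta$. Then $b\ge1/(2\eta)$, and we get advantage $t\theta\sqrt\eta/6-o(1)$ with $\kappa=4\eta^2$.

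For noiseless parities the posterior is uniform on an affine subspace over $\mathbb F_2$. Every posterior mean is then $0$ or $\pm1$, so $a(u)=s(u)$ and $\alpha\le K(1-t)^{-5}\sqrt\kappa$. Theorem~\ref{thm:ach} with $b=1$ matches this bound.

\section{Conclusions}\label{sec:con}

With i.i.d.\ queries, every sample-optimal design has the accuracy curve of Shannon's separation scheme, whatever Boolean functions it uses and however the noise depends on them. The plateau persists at every response rate bounded away from one. A small overhead softens the cliff according to a fourth-power law, which noiseless parity queries alone cannot attain.

Several questions remain. Theorem~\ref{thm:plateau} gives no rate in $\epsilon$, and it does not cover noisy answers at response rate one. The constant and the exponent of $1-t$ in Theorem~\ref{thm:cliff} are not optimized. Finally, the exact recovery in Theorem~\ref{thm:ach} uses maximum likelihood decoding, and we have not given an efficient decoder.

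\appendices

\section{Proof of Lemma~\ref{lem:cov}}\label{app:cov}

Given $\cF$, let $U$ be the covariance matrix of $(\theta_jc_j)_{j\in J}$, and let $U^\circ$ be its off-diagonal part. Let $R$ be the cross-covariance of this vector with $(\sqrt{g_i}\,x_i)_i$. The joint covariance matrix is positive semidefinite, so $R=U^{1/2}M\Gamma^{1/2}$ for some matrix $M$ of operator norm at most one.

The matrix $M\Gamma M^{\mathsf T}$ is positive semidefinite, with trace at most $\tr\Gamma$ and Frobenius norm at most $\|\Gamma\|$. The diagonal entries of $U$ are at most one. Therefore
\begin{equation}\label{eq:matrix}
\sum_{j\in J}\sum_ig_iW_{ij}=\|R\|^2=\tr\big(UM\Gamma M^{\mathsf T}\big)\le\tr\Gamma+\|U^\circ\|\,\|\Gamma\| .
\end{equation}

Let $\cov_{jl}$ denote posterior covariance with both $y_j$ and $y_l$ deleted. Apply \eqref{eq:russo} to $\theta_j^2\mu_j^2$, and use~\eqref{eq:update} with $f=c_j$ and the answer $y_l$. This gives
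\[
q_t\ge\frac{p^2}{k}\sum_{j\ne l}\E\,\theta_j^2\theta_l^2\cov_{jl}(c_j,c_l)^2=\frac{p^2}{(1-u)^2k}\,\E\|U^\circ\|^2 .
\]
The equality holds because the event $\{j,l\in J\}$ has probability $(1-u)^2$ and is independent of the summand. Take expectations in~\eqref{eq:matrix}, apply the Cauchy--Schwarz inequality, and multiply by $p/((1-u)k)$.

\section{Proof of Lemma~\ref{lem:near}}\label{app:near}

Write $a_k=a(p)$. The function $G$ is nondecreasing in both arguments, and~\eqref{eq:Hsigma} gives $\int_0^1G(t,\sigma)\,d\sigma=I(tp)$.

By Jensen's inequality, $\langle|m_i(1,\sigma)|\rangle\ge a_k$ and $G(1,\sigma)\ge\psi(a_k)$ for every $\sigma$. Since $I(p)\le\psi(a_k)+\epsilon$, monotonicity gives $G(1,1-\eta)\le\psi(a_k)+\epsilon/\eta$. Also, by~\eqref{eq:area},
\[
\eta\big[\psi(a_k)-G(t,\eta)\big]\le\int_0^1\big[G(1,\sigma)-G(t,\sigma)\big]d\sigma=I(p)-I(tp)\le1-t .
\]
Thus, for $t\le1$ and $\sigma\in[\eta,1-\eta]$,
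\begin{equation}\label{eq:sandwich}
\psi(a_k)-\frac{1-t}{\eta}\le G(t,\sigma)\le\psi(a_k)+\frac\epsilon\eta .
\end{equation}

Since $\psi''\ge1$,
\[
\psi(m)\ge\psi(a_k)+\psi'(a_k)(|m|-a_k)+\tfrac12(|m|-a_k)^2 .
\]
Average this at $m=m_i(1,\sigma)$. The linear term has nonnegative mean, so $\langle(|m_i(1,\sigma)|-a_k)^2\rangle\le2\epsilon/\eta$. Hence $\langle|m_i(1,\sigma)^2-a^2|\rangle=o(1)$. The function $(m^2-a^2)_+$ is convex, and~\eqref{eq:out} follows from the martingale property.

Next, by \eqref{eq:out} and~\eqref{eq:breg},
\[
\langle e_i\rangle=\big\langle m_i(1,\sigma)^2-m_i(t,\sigma)^2\big\rangle+o(1)\le2\big[G(1,\sigma)-G(t,\sigma)\big]+o(1).
\]
Together with~\eqref{eq:sandwich}, this gives~\eqref{eq:in}.

Finally, suppose that neither $x_i$ nor $x_l$ is revealed. Revealing $x_l$ changes $m_i$ by a mean-zero amount whose variance is at least $\cov(x_i,x_l)^2$. If either label is revealed, their covariance is zero. So~\eqref{eq:breg} gives
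\[
G_\sigma\ge\frac1{2k}\sum_{i\ne l}\E\cov(x_i,x_l)^2 .
\]
Integrating over $[\eta,1-\eta]$ and using~\eqref{eq:sandwich} proves~\eqref{eq:off}.

\end{document}
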